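# How many clones can a low-storage immune network signal at once?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diluted spin-glass model of the adaptive immune system, helper cells instruct several B-clones simultaneously. The parallel ansatz predicts that a number of order $\log\beta$ is reached at noise level $1/\beta$. We ask how large this number can be in any locally stable state. We work without external fields, at fixed dilution $d$, and in the low-storage limit, with a finite but arbitrary number of B-clones. For $0<d<1/2$ we prove that the largest number of non-zero overlaps in a local minimum of the free energy is asymptotic to $8(1-d)\pi^{-5}\beta^2\log^2\beta$ as $\beta\to\infty$. The states that we construct to reach this value are metastable mixtures. For $1/2<d<2/3$ the number collapses, and lies between constant multiples of $\log\beta$ and $\log^2\beta$; at $d=1/2$ our upper bound is of order $\log^4\beta$. For $d\ge 2/3$, below the critical noise, every local minimum involves all the clones.

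## I. Introduction

A host rarely meets its pathogens one at a time. Helper T-cells must therefore send eliciting or suppressive cytokines to many clones of B-cells at once, and statistical mechanics offers a setting in which one can ask how many.

Agliari, Barra, Bartolucci, Galluzzi, Guerra and Moauro [1] (see also [2]) described helpers and B-clones as the two layers of a spin glass from which a fraction $d$ of the links is missing. The system is equivalent to a Hopfield network whose patterns have blank entries. The helpers left free by one pattern can align with a second one, and so on, which leads to the parallel ansatz $m_k=(1-d)d^{k-1}$ for the overlaps. In [1] the $k$-th pattern is taken to survive the noise when $m_k>1/\beta$. About $\log\beta/\log(1/d)$ clones then receive a signal.

Later work examined other families of states. Agliari, Barra, Galluzzi and Isopi [3] studied pure, symmetric and "hybrid" states; in the last of these, the ties of a majority rule are broken hierarchically. Bartolucci and Annibale [4] found that the fully symmetric mixture is stable near the critical noise when $d>2/3$. They also found that, for $d>0$, a symmetric mixture of fixed size becomes unstable as $\beta\to\infty$. Recent treatments [5,6] describe a hierarchical regime at mild dilution and an equal-amplitude regime at strong dilution. Without dilution, stable odd mixtures go back to Amit, Gutfreund and Sompolinsky [7], and Gayrard [8] has rigorously constructed a large family of mixtures at zero noise. A different route to multitasking, not considered here, lets $d$ tend to $1$ with the volume [9].

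The low-noise analyses at fixed dilution examine prescribed families of states. To our knowledge they leave open how many clones an arbitrary stable state can involve at a given noise level. We address this question in the low-storage limit, at fixed $d$ and without external fields. As $\beta\to\infty$ there are three regimes.

- Below $d=1/2$, metastable mixtures raise the logarithmic count to order $\beta^2\log^2\beta$, and we determine the optimal constant.
- For $1/2\le d<2/3$, no stable state exceeds a power of $\log\beta$.
- From $d=2/3$ on, no clone can be left without a signal.

The largest possible count is thus not monotone in the dilution.

Section II recalls the model and collects some tools. Section III states the result and treats the three regimes in turn, and Sec. IV discusses what remains open. Three technical steps are carried out in the appendices.

## II. The model and its stable states

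### A. Free energy at low storage

There are $H$ helper clones $h_i=\pm1$ and $B$ B-clones $b_\mu\in\mathbb R$, with Hamiltonian [1]
$$\mathcal H=\frac12\sum_\mu b_\mu^2-\frac1{\sqrt H}\sum_{i,\mu}\xi_i^\mu h_ib_\mu .$$
Fix $d\in[0,1)$ and put $q=1-d$. The $\xi_i^\mu$ are independent, equal to $0$ with probability $d$ and to $\pm1$ with probability $q/2$ each.

Let $G(x)=\beta^{-1}\log\cosh(\beta x)$. After summing over the helpers, the vector $m=b/\sqrt H$ has density proportional to $e^{-\beta Hf_H(m)}$, where
$$f_H(m)=\tfrac12|m|^2-\frac1H\sum_iG(m\cdot\xi_i).$$
Let $H\to\infty$ at fixed $B$ and $\beta$. The frequencies of the $3^B$ possible strings $\xi_i$ converge almost surely. Hence $f_H$ and its derivatives converge locally uniformly to those of
$$f(m)=\tfrac12|m|^2-\mathbb E\,G(S),\qquad S=\sum_{\mu=1}^Bm_\mu\xi_\mu, \tag{1}$$
where $\xi_1,\dots,\xi_B$ are independent entries with the law above.

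We call $m$ *stable* if
$$m_\mu=\mathbb E[\xi_\mu G'(S)]\ \text{ for all }\mu,\qquad A:=\big(\delta_{\mu\nu}-\mathbb E[\xi_\mu\xi_\nu G''(S)]\big)_{\mu,\nu}\succeq0 . \tag{2}$$
The first condition is the self-consistency equation of [1] for the overlaps. Every local minimum of $f$ is stable, and so is every limit point of local minima of $f_H$. Our upper bounds use only (2).

The function $f$ is invariant under permutations and sign changes of the coordinates, so we take $m_\mu\geq 0$ when discussing stable states. From (2) we get $|m|^2=\mathbb E[SG'(S)]\le\mathbb E|S|\le|m|$. Since also $G''>0$, every stable state satisfies
$$|m|\le1,\qquad y^TAy\le|y|^2,\qquad \mathbb E[(y\cdot\xi)^2G''(S)]\le|y|^2\qquad(y\in\mathbb R^B). \tag{3}$$

Throughout, $L=\log\beta$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ unless a subscript says otherwise. Terms $o(1)$ vanish as $\beta\to\infty$, uniformly in $B$ and in the states considered.

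### B. Notes about the field distribution

Write $S_\mu$ and $S_{\mu\nu}$ for the field $S$ with the indicated terms removed. Let $U$ be uniform on $[-1,1]$ and independent of $\xi$. Averaging over $\xi_\mu$ gives, for smooth $g$,
$$\mathbb E[\xi_\mu g(S)]=q\,m_\mu\,\mathbb E\,g'(S_\mu+m_\mu U). \tag{4}$$
This is an instance of the zero-bias identity [10]. In a stable state it yields
$$q\,\mathbb E\,G''(S_\mu+m_\mu U)=1\qquad\text{whenever }m_\mu\ne0. \tag{5}$$

As in [4], we also use characteristic functions. Put $\phi(x)=d+q\cos x$ and $\Pi(t)=\prod_\mu\phi(tm_\mu)$, and let $\Pi_\mu,\Pi_{\mu\nu}$ omit the indicated factors. The Fourier transform of $\cosh^{-2}$ gives
$$G''(x)=\int_0^\infty\rho(t)\cos(tx)\,dt,\qquad G(x)=\int_0^\infty\rho(t)\frac{1-\cos tx}{t^2}\,dt,\qquad \rho(t)=\frac{t}{\beta\sinh(\pi t/2\beta)}\le\frac2\pi . \tag{6}$$

Let $\omega$ be the period of $|\phi|$, so that $\omega=2\pi$ for $d>0$ and $\omega=\pi$ for $d=0$. Let $\|x\|$ be the distance from $x$ to $\omega\mathbb Z$. The function $|\phi|$ equals $1$ only on this lattice, where its maxima are non-degenerate. Therefore
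$$|\phi(x)|\le e^{-c\|x\|^2}. \tag{7}$$

If $0<a_k\le a$ and $\sigma^2=\sum_ka_k^2$, then for every interval $J$
$$\int_J\prod_k|\phi(ta_k)|\,dt\le \frac{C(1+a|J|)}{\sigma}. \tag{8}$$
To see this, follow Esseen [11] and apply Hölder's inequality with exponents $p_k=\sigma^2/a_k^2$. The interval $J$ meets at most $2+a|J|/\omega$ periods of $|\phi(ta_k)|^{p_k}$. By (7), each period contributes at most $C/(a_k\sqrt{p_k})=C/\sigma$.

Finally, put $R=\sqrt{2q/\pi}$. Lindeberg's theorem and the boundedness of second moments give
$$\mathbb E|y\cdot\xi|-R|y|\to0\qquad\text{uniformly for }|y|\le2,\text{ as }\max_\mu|y_\mu|\to0 . \tag{9}$$

## III. The limits of parallel processing

Let $K(\beta,d)$ be the supremum, over all $B$ and all local minima $m$ of (1), of the number of non-zero components of $m$.

**Theorem.** *Fix $d\in[0,1)$.*

*(i) If $d<1/2$, then as $\beta\to\infty$*
$$K(\beta,d)=(\kappa_d+o(1))\,\beta^2\log^2\beta,\qquad \kappa_d=\Big(\frac{4R}{\pi\omega}\Big)^2=\begin{cases}8(1-d)/\pi^5,&0<d<1/2,\\ 32/\pi^5,&d=0.\end{cases}$$

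*(ii) If $1/2<d<2/3$, then for all large $\beta$*
$$\frac{\log[(1-d)\beta]}{\log(1/d)}\le K(\beta,d)\le C\log^2\beta .$$
*At $d=1/2$ the same holds with $C\log^4\beta$ on the right.*

*(iii) If $d\ge2/3$ and $(1-d)\beta>1$, then for every $B$ all components of every stable state are non-zero. In particular $K(\beta,d)=\infty$.*

*The upper bounds in (i) and (ii) hold for all stable states.*

### A. The case $d<1/2$: building large mixtures

We first describe the mechanism for $d>0$. In a mixture of $n$ equal overlaps $\epsilon$, the field lives on the lattice $\epsilon\mathbb Z$, and the helpers with zero field destabilize the state. Now halve one overlap. A fraction $1-d$ of the helpers moves to half-integer sites. When $1-d>d$ these outweigh the others, and the lattice pins the state. Noise weakens the pinning by a factor of about $e^{-\pi^2/(\beta\epsilon)}$, but the competing force has relative size only $1/n$.

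Breaking ties with one pattern is the idea behind the hybrid state of [3]. For $d=0$ our construction is centred on the odd mixtures of [7].

**Proposition 1.** *Let $0\le d<1/2$. There is $C_0=C_0(d)\ge1$ such that, for each $\delta\in(0,1/2)$ and all large $\beta$, the following holds. If $n$ is odd, $B\ge n$ and*
$$C_0\beta^2\le n\le(1-\delta)^3\kappa_d\,\beta^2L^2,$$
*then $f$ has a local minimum with $m_\mu\ge c/\sqrt n$ for all $\mu\le n$.*

*Proof.* Let $v=(\pi/\omega,1,\dots,1,0,\dots,0)$ have $n$ non-zero entries. Since $q>d$, we can fix $\eta\in(0,1/10]$ with $q\cos(2\omega\eta)>d$. Consider the compact set
$$\Omega=\Big\{\epsilon(v+z):\ |v+z|=|v|,\ \ |z|\le\eta,\ \ \big|\epsilon\sqrt n/R-1\big|\le\delta\Big\}.$$
Its boundary in $\mathbb R^B$ consists of two radial faces, where $\epsilon$ is extreme, and a lateral face, where $|z|=\eta$. We show that none of them contains a minimizer of $f$ over $\Omega$.

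Since $|G(x)-|x||\le\beta^{-1}\log2$, Eq. (9) gives $f(m)=\frac12|m|^2-R|m|+o(1)$ on $\Omega$. On the radial faces, $f$ therefore exceeds $f(Rv/\sqrt n)$ by $\delta^2R^2/2+o(1)$.

For the lateral face, put
$$\Lambda=\frac{\pi}{2\beta\epsilon},\qquad w(s)=\frac{\rho(s/\epsilon)}{s^2}=\frac{2\Lambda}{\pi s\sinh\Lambda s},\qquad P_z(s)=\prod_\mu\phi\big(s(v_\mu+z_\mu)\big).$$
The assumptions on $n$ imply
$$\Lambda\ge\sqrt{C_0},\qquad \omega\Lambda\le2\sqrt{1-\delta}\,L\le\sqrt{1-\delta}\,\log n .$$
As $w(\omega)\ge ce^{-\omega\Lambda}$, it follows that
$$\Delta:=w(\omega)\sqrt{\frac{2\pi}{qn}}\qquad\text{satisfies}\qquad n^{-3/2}=o(\Delta). \tag{10}$$

The vectors $\epsilon(v+z)$ and $\epsilon v$ have equal norms, so (6) gives the first equality in
$$f(\epsilon(v+z))-f(\epsilon v)=\epsilon\int_0^\infty(P_z-P_0)\,w\,ds=\epsilon\Delta\big[P_z(\omega)-P_0(\omega)+O(e^{-\Lambda})+o(1)\big]. \tag{11}$$
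The second equality says that the peak at $s=\omega$ dominates the integral. It is proved in Appendix A.

Using that $n$ is odd when $d=0$, we find
$$P_z(\omega)=-(q\cos\omega z_1-d)\prod_{\mu\ge2}\phi(\omega z_\mu).$$
In particular $P_0(\omega)=-(1-2d)$. Since $0<q\cos\omega z_1-d\le(1-2d)\cos\omega z_1$, Eq. (7) gives
$$P_z(\omega)-P_0(\omega)\ge(1-2d)\big(1-e^{-c|z|^2}\big).$$
Choose $C_0$ large. For $|z|=\eta$ and large $\beta$, the bracket in (11) is then positive. As $\epsilon v\in\Omega$, the lateral face contains no minimizer.

The minimum over $\Omega$ is thus attained in the interior. There $m_\mu\ge\epsilon(1/2-\eta)\geq c/\sqrt n$ for $\mu\le n$. ∎

Letting $\delta\to0$ proves the lower bound in (i). By symmetry, the $n$ clones and the signs of their signals can be prescribed freely. The proof gives $\min_{\partial\Omega}f>\min_\Omega f$, so $f_H$ also has a local minimum in $\Omega$ for all large $H$, almost surely.

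These states have $f=-q/\pi+o(1)$, whereas the parallel ansatz has $f=-q/[2(1+d)]+o(1)$, which is lower. They are therefore metastable. They are also spurious in the terminology of [1], since no pattern is retrieved exactly. In the largest of them, the overlaps have order $1/(\beta\log\beta)$, which is below the noise level.

### B. The case $d<1/2$: the matching upper bound

The next lemma is the source of our upper bounds. It says that two small overlaps can coexist only if the distribution of the field has fine structure near the origin.

**Lemma 2.** *Let $d<2/3$ and $\beta\ge1$. Let $m$ be stable, with $0<m_\mu\le m_\nu=\epsilon$ for some $\mu\ne\nu$. Then*
$$\epsilon^2\,\Gamma\ge c,\qquad\text{where }\ \Gamma=\sup_{|x|\le2\epsilon}\big|\mathbb E\,G^{(6)}(S_{\mu\nu}+x)\big| .$$

*Proof.* Put $\theta=\epsilon^2\Gamma$, $\gamma(x)=\mathbb E\,G''(S_{\mu\nu}+x)$ and $\lambda=-\gamma''(0)$. Since $\gamma$ is even, $\gamma''(x)=-\lambda+O(\theta)$ for $|x|\le2\epsilon$. Applying (4) twice gives
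$$A_{\mu\nu}=q^2m_\mu m_\nu\,(\lambda+O(\theta)).$$

The function $\tilde\gamma(x)=\mathbb E\,G''(S_\mu+x)=\mathbb E\,\gamma(x+m_\nu\xi_\nu)$ is also even, and $\tilde\gamma''=-\lambda+O(\theta)$ on $[-\epsilon,\epsilon]$. By (5) and $\mathbb E(1-U^2)=2/3$,
$$A_{\mu\mu}=q\,\mathbb E[\tilde\gamma(m_\mu U)-\tilde\gamma(m_\mu)]=\tfrac q3m_\mu^2\,(\lambda+O(\theta)).$$
The same formula holds for $A_{\nu\nu}$, with $m_\nu$ in place of $m_\mu$.

Testing $A$ on $y=e_\mu/m_\mu-e_\nu/m_\nu$ yields $2q(\frac13-q)\lambda+O(\theta)\ge0$. Since $q>1/3$,
$$\lambda\le C\theta,\qquad A_{\mu\mu}\le Cm_\mu^2\theta . \tag{12}$$

We now show that the direction $e_\mu$ is coupled to the dilation of the whole state. Let $\psi(x)=G'(x)-xG''(x)$. Using $G^{(4)}=\beta^2(6\tanh^2\beta x-2)G''$, we have
$$\psi'(x)=2\beta x\tanh(\beta x)\,G''(x)\ \ge\ 2\tanh^2(\beta x)\,G''(x)=\frac23G''(x)+\frac{G^{(4)}(x)}{3\beta^2}.$$
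By (2), $(Am)_\mu=\mathbb E[\xi_\mu\psi(S)]$. Equations (4), (5) and (12) then give
$$(Am)_\mu\ge m_\mu\Big[\frac23+\frac{q}{3\beta^2}\mathbb E\,\tilde\gamma''(m_\mu U)\Big]\ge m_\mu\Big(\frac23-C\theta\Big).$$
On the other hand, the Cauchy–Schwarz inequality for $A\succeq0$, with (3) and (12), gives
$$(Am)_\mu^2\le A_{\mu\mu}\,m^TAm\le Cm_\mu^2\theta .$$
Hence $2/3\le C\theta+\sqrt{C\theta}$, and so $\theta\ge c$. ∎

In Appendix B we estimate $\Gamma$ and deduce the following bound.

**Lemma 3.** *Let $d<2/3$, $\delta\in(0,1/2)$ and $\epsilon_*=\pi\omega/(4\beta L)$. For large $\beta$, a stable state has at most $C\beta^2$ components in $(0,(1-\delta)^2\epsilon_*]$.*

It remains to count the larger components. By (3), at most $\beta$ of them exceed $\beta^{-1/2}$. Let
$$I=\{\mu:(1-\delta)^2\epsilon_*<m_\mu\le\beta^{-1/2}\},\qquad \sigma^2=\sum_{\mu\in I}m_\mu^2 .$$
From (2), $|G'|\le1$ and (9),
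$$\sigma^2=\mathbb E\Big[G'(S)\sum_{\mu\in I}m_\mu\xi_\mu\Big]\le R\sigma+o(1).$$
Thus $\sigma\le R+o(1)$, and the total number of non-zero components is at most
$$\frac{R^2+o(1)}{(1-\delta)^4\epsilon_*^2}+C\beta^2=\frac{\kappa_d+o(1)}{(1-\delta)^4}\,\beta^2L^2 .$$
Letting $\delta\to0$ completes the proof of (i).

### C. The case $1/2\le d<2/3$

The pinning in Sec. III A required $\phi(\pi)<0$. Now $\phi\ge0$, and we show that lattice structure works against stability.

*Lower bound.* Suppose that a stable state has exactly $k<B$ non-zero components, and let $m_\nu=0$. The field vanishes with probability at least $d^k$, so
$$0\le A_{\nu\nu}=1-q\,\mathbb E\,G''(S)\le1-q\beta d^k .$$
Hence $k\ge\log(q\beta)/\log(1/d)$. Applying this to a global minimizer of $f$, with $B$ large, proves the lower bound in (ii). It agrees with the estimate of [1].

*Upper bound.* Since $|G^{(6)}|\le C\beta^5$, Lemma 2 shows that all non-zero components but at most one are at least $c\beta^{-5/2}$. They fall into $O(L)$ blocks of the form
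$$I=\{\mu:\epsilon/2<m_\mu\le\epsilon\},\qquad c\beta^{-5/2}\le\epsilon\le1 .$$
It suffices to prove $|I|\le CL$ for $d>1/2$, and $|I|\le CL^3$ for $d=1/2$.

Write $\operatorname{sinc}x=\sin x/x$ and $\alpha(x)=(\operatorname{sinc}x-\cos x)/x^2$, with $\alpha(0)=1/3$. For distinct $\mu,\nu\in I$, Eqs. (5) and (6) give
$$A_{\mu\mu}=qm_\mu^2\int_0^\infty\rho\,\Pi_\mu\,t^2\alpha(tm_\mu)\,dt,\qquad A_{\mu\nu}=q^2\int_0^\infty\rho\,\Pi_{\mu\nu}\sin(tm_\mu)\sin(tm_\nu)\,dt .$$
Testing $A$ on $e_\mu/m_\mu-e_\nu/m_\nu$, we obtain
$$\int_0^\infty\rho(t)\,\Pi_{\mu\nu}(t)\,t^2\,W(tm_\mu,tm_\nu)\,dt\ge0, \tag{13}$$
where
$$W(x,x')=q\alpha(x)\phi(x')+q\alpha(x')\phi(x)-2q^2\operatorname{sinc}x\operatorname{sinc}x' .$$

For a small $\tau=\tau(d)\le1/4$ and $1/2\le x/x'\le2$, this kernel has three properties.

- **(W1)** If $x,x'\le2\tau$, then $W\le-c$. Indeed $W(0,0)=2q(\frac13-q)<0$.
- **(W2)** If $x,x'>\tau$ and $\|x\|,\|x'\|\le\tau$, then $W\le-c/(xx')$. Indeed both points are close to non-zero multiples of $2\pi$. There $x^2\alpha(x)\le-\frac12$, $\phi(x)\ge\frac12$ and $|\sin x|\le\tau$.
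- **(W3)** In all cases $|W|\le C/(xx')$, because $|x^2\alpha(x)|\le2$.

For $t\le1$ we have $\rho\ge c$ and $\Pi_{\mu\nu}\ge1-t^2/2\ge1/2$. Since $\Pi_{\mu\nu}\ge0$ everywhere, (W1) shows that the range $t\le2\tau/\epsilon$ contributes at most $-c$ to (13).

Define
$$D(t)=\sum_{\mu\in I}\|tm_\mu\|^2,\qquad \mathcal T=\{t:\ 2\tau/\epsilon<t\le\beta^2,\ D(t)\le C_1L\}.$$
By (7), $\Pi_{\mu\nu}\le Ce^{-cD}$. By (W3), the values $t>2\tau/\epsilon$ outside $\mathcal T$ then contribute at most
$$C\epsilon^{-2}\Big(\beta^{2-cC_1}+\int_{\beta^2}^\infty\rho\,dt\Big).$$
This is $o(1)$ once $C_1=C_1(d)$ is large enough. Consequently, for large $\beta$,
$$\int_{\mathcal T}\rho\,\Pi_{\mu\nu}\,t^2\,W(tm_\mu,tm_\nu)\,dt>0\qquad\text{for all distinct }\mu,\nu\in I . \tag{14}$$

Call $\mu$ *detuned* at $t$ if $\|tm_\mu\|>\tau$. At each $t\in\mathcal T$, at most $C_1L/\tau^2$ indices of $I$ are detuned. A pair with no detuned member has $t^2W\le-c\epsilon^{-2}$ by (W2). Any other pair has $t^2W\le C\epsilon^{-2}$ by (W3).

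If $d>1/2$, then $0<\Pi\le\Pi_{\mu\nu}\le(2d-1)^{-2}\Pi$. Sum (14) over $\lfloor|I|/2\rfloor$ disjoint pairs. The resulting integrand is at most
$$\rho\,\Pi\,\epsilon^{-2}\,(CL-c|I|),$$
so $|I|\le CL$.

At $d=1/2$ the comparison of $\Pi_{\mu\nu}$ with $\Pi$ fails. Appendix C derives $|I|\le CL^3$ from (14) in that case, which completes the proof of (ii).

### D. The case $d\ge2/3$

The value $2/3$ was found in [4] by expanding around the critical noise. An elementary inequality shows that it has consequences at every lower noise level.

The function $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. This gives the classical Cusa–Huygens inequality, and for $q\le1/3$ we obtain
$$\operatorname{sinc}x<\frac{2+\cos x}{3}\le\phi(x)\qquad(x>0).$$
In particular $\phi>0$. If a stable state had $m_\mu>0$ and $m_\nu=0$, then (5) and (6) would give
$$A_{\nu\nu}=q\int_0^\infty\rho\,\Pi_\mu\,\big[\operatorname{sinc}(tm_\mu)-\phi(tm_\mu)\big]\,dt<0,$$
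a contradiction. The state $m=0$ has $A_{\nu\nu}=1-q\beta<0$, so it is not stable either. Since $f$ has a global minimizer for every $B$, this proves (iii).

## IV. Summary and outlooks

We have studied how far the logarithmic count of [1] can be improved within the same low-storage model, at fixed dilution and low noise. For $d<1/2$ the optimum is $(\kappa_d+o(1))\beta^2\log^2\beta$, and metastable mixtures reach it. For $1/2\le d<2/3$ no stable state improves on a power of $\log\beta$. For $d\ge2/3$ the whole repertoire receives a signal.

If large mixtures are regarded as errors, the result has a second reading: $[1/2,2/3)$ is exactly the range of dilutions that excludes stable mixtures of polynomially many patterns in $\beta$. The jump of $\kappa_d$ by a factor $4$ at $d=0$ reflects the doubling of the period of $|\phi|$ once blank entries appear.

We have not closed the gap between the logarithmic powers in (ii). Moreover, we send $H\to\infty$ first, so the theorem does not cover repertoires that grow with the volume. It would also be interesting to know whether antigenic fields can drive the network into the states of Proposition 1, and how these states respond to the random fields that model lymphocytosis in [1].

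## Appendix A: The dominant peak

We prove the second equality in (11). The constraint $|v+z|=|v|$ means $v\cdot z=-|z|^2/2$, whence
$$\Big|\sum_{\mu=2}^nz_\mu\Big|\le1 . \tag{15}$$
We split the integral into four ranges. In the last three we estimate $\int P_zw$ for every admissible $z$, including $z=0$.

**1. The range $s\le1$.** All arguments of $\phi$ lie in $[-1.1,1.1]$. There $\ell(x)=\log\phi(x)+qx^2/2$ satisfies $|\ell'(x)|\le C|x|^3$ and $|\ell''(x)|\le Cx^2$. The quadratic terms cancel because $|v+z|=|v|$. By Taylor's formula and (15),
$$\log\frac{P_z(s)}{P_0(s)}=s\ell'(sv_1)z_1+s\ell'(s)\sum_{\mu=2}^nz_\mu+O(s^4|z|^2)=O(s^4).$$
With (7), this gives $|P_z-P_0|\le Cs^4e^{-cns^2}$. Since $w(s)\le s^{-2}$, the contribution is $O(n^{-3/2})$, which is $o(\Delta)$ by (10).

**2. The range $1\le s\le3\omega/2$ with $|s-\omega|>n^{-2/5}$.** At least $n/2$ indices $\mu\in[2,n]$ have $|z_\mu|\le n^{-1/2}$. For these, $\|s(1+z_\mu)\|\ge\frac12n^{-2/5}$ when $n$ is large. Hence $|P_z(s)|\le e^{-cn^{1/5}}$, and the contribution is $o(\Delta)$.

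**3. The range $s=\omega+u$ with $|u|\le n^{-2/5}$.** The argument of the first factor of $P_z$ is within $2\omega\eta$ of $\pi$. All other arguments are within $2\omega\eta$ of $\omega\mathbb Z$. By the choice of $\eta$, every factor stays bounded away from zero.

For $\mu\ge2$, the first two derivatives of $\log|\phi|$ at $\omega(v_\mu+z_\mu)$ are $-q\omega z_\mu+O(z_\mu^2)$ and $-q+O(z_\mu^2)$. Using (15) and $|v+z|^2=n+O(1)$, we get
$$(\log|P_z|)'(\omega)=O(1),\qquad(\log|P_z|)''(\omega)=-qn+O(1).$$
The third derivative is $O(n)$ throughout the range, and $n|u|^3\to0$. Thus
$$P_z(\omega+u)=P_z(\omega)\,e^{-qnu^2/2}\,(1+o(1)).$$
Also $w(\omega+u)=w(\omega)(1+o(1))$, since $1\le\Lambda\le\log n$. The contribution is $\Delta\,[P_z(\omega)+o(1)]$.

**4. The range $s\ge3\omega/2$.** Here $w(s)\le w(\omega)e^{-\Lambda(s-\omega)}$. By (8), the integral of $|P_z|$ over any unit interval is at most $C/\sqrt n$. Summing over unit intervals gives $O(\Delta e^{-\Lambda})$.

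Adding the four contributions proves (11).

## Appendix B: Counting the small overlaps

We prove Lemma 3 by treating two ranges of overlaps separately.

**1. Overlaps in $(0,a]$, with $a=\beta^{-8/5}$.** Let $I$ be the set of these indices, and assume $|I|\ge3$. Each $G^{(k+2)}$ equals $\beta^kG''$ times a polynomial in $\tanh\beta x$, and $|(\log G'')'|\le2\beta$. Hence
$$|G^{(k+2)}|\le C_k\beta^kG'',\qquad G''(x+x')\le e^{2\beta|x'|}G''(x). \tag{16}$$

For distinct $\mu,\nu\in I$, consider the even function $\chi(x)=\mathbb E\,G^{(6)}(S_{\mu\nu}+x)$. By (5), (16) and $\beta a\le1$, we have $|\chi''|\le C\beta^6$ on $[-2a,2a]$. The number $g=\mathbb E\,G^{(6)}(S)$ is an average of values of $\chi$ on that interval. Therefore
$$\chi(x)=g+O(a^2\beta^6)\qquad(|x|\le2a). \tag{17}$$
Applying (4) twice, we obtain
$$\mathbb E[\xi_\mu\xi_\nu G^{(4)}(S)]=q^2m_\mu m_\nu\,\big[g+O(a^2\beta^6)\big]. \tag{18}$$

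Remove from $I$ one index with the smallest overlap, and call the remaining set $I'$. Put $N=|I'|$ and $\epsilon=\min_{I'}m_\mu$. Sum (18) over ordered pairs of distinct indices in $I'$. By (16) and (3), the left side has absolute value at most
$$C\beta^2\,\mathbb E\Big[\Big(\big(\textstyle\sum_{I'}\xi_\mu\big)^2+\sum_{I'}\xi_\mu^2\Big)G''(S)\Big]\le C\beta^2N .$$
On the right side, $\sum m_\mu m_\nu\ge N(N-1)\epsilon^2$. Thus
$$|g|\le \frac{C\beta^2}{N\epsilon^2}+Ca^2\beta^6 .$$
Now apply Lemma 2 to the two smallest overlaps in $I$, and use (17):
$$c\le\epsilon^2\Gamma\le \frac{C\beta^2}{N}+Ca^4\beta^6=\frac{C\beta^2}N+C\beta^{-2/5}.$$
For large $\beta$ this forces $N\le C\beta^2$.

**2. Overlaps in $(\beta^{-8/5},a]$, where now $a=(1-\delta)^2\epsilon_*$.** Suppose that there are at least $\beta^2+2$ of them. Let $m_\mu\le m_\nu=\epsilon$ be the two smallest, and let $\sigma^2$ be the sum of the squares of the others in this range. Then
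$$\sigma\ge\beta\epsilon\ge\beta^{-3/5},\qquad \Gamma\le\int_0^\infty t^4\rho\,|\Pi_{\mu\nu}|\,dt ,$$
where the second bound follows from (6). Split the integral at $T=(1-\delta)\omega/a$, for which $\pi T/(2\beta)=2L/(1-\delta)$.

For $t\le T$ and $0<m_k\le a$ we have $\|tm_k\|\ge\delta tm_k$. By (7), $|\Pi_{\mu\nu}(t)|\le e^{-c\delta^2\sigma^2t^2}$. This part contributes to $\epsilon^2\Gamma$ at most
$$C_\delta\,\epsilon^2\sigma^{-5}\le C_\delta\,\beta^{-2}\sigma^{-3}\le C_\delta\,\beta^{-1/5}.$$

For $t\ge T$ we have $t^4\rho(t)\le C\beta^4(t/\beta)^5e^{-\pi t/2\beta}$. Since $a\beta\le1$ for large $\beta$, Eq. (8) bounds the integral of $|\Pi_{\mu\nu}|$ over any interval of length $\beta$ by $C/\sigma$. Moreover $\epsilon^2/\sigma\le\epsilon/\beta\le\beta^{-2}$. Summing over such intervals, this part contributes at most
$$C_\delta\,\frac{\epsilon^2}{\sigma}\,\beta^4L^5\,\beta^{-2/(1-\delta)}\le C_\delta\,L^5\beta^{-2\delta}.$$

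Hence $\epsilon^2\Gamma=o(1)$, contradicting Lemma 2. This range therefore contains fewer than $\beta^2+2$ overlaps, and Lemma 3 follows.

## Appendix C: The borderline dilution $d=1/2$

We use the notation of Sec. III C and count subset sums, a device familiar from inverse Littlewood–Offord theory [12].

By (14) and (W2), every pair in $I$ has a member that is detuned at some point of $\mathcal T$. Hence there is $I'\subset I$, of size $N=|I|-1$, such that each $\mu\in I'$ has a point $t_\mu\in\mathcal T$ with $\|t_\mu m_\mu\|>\tau$.

Let $k=\lceil3L/\log2\rceil$, and suppose that $N\ge16C_1k^2L/\tau^2$. Choose a uniformly random $Q\subset I'$ of size $2k$, and put
$$X_\mu=\sum_{\nu\in Q\setminus\{\mu\}}\|t_\nu m_\mu\|^2\qquad(\mu\in Q).$$
Since $D(t_\nu)\le C_1L$, the mean of $\sum_{\mu\in Q}X_\mu$ is at most $4C_1k^2L/N$. Fix a set $Q$ that meets this bound. Let $Q'$ consist of its $k$ indices with the smallest $X_\mu$; each of them has $X_\mu\le4C_1kL/N$. By Cauchy–Schwarz,
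$$\sum_{\nu\in Q'\setminus\{\mu\}}\|t_\nu m_\mu\|\le\sqrt{4C_1k^2L/N}\le\tau/2\qquad(\mu\in Q').$$

Let $t,t'$ be the sums of the $t_\nu$ over two different subsets of $Q'$. Take an index $\mu$ that belongs to exactly one of these subsets. The triangle inequality gives $\|(t-t')m_\mu\|\ge\tau/2$, and so $|t-t'|\ge\tau/2$, because $m_\mu\le1$.

All $2^k$ subset sums lie in $[0,k\beta^2]$. Therefore
$$\beta^3\le2^k\le1+2k\beta^2/\tau,$$
which is false for large $\beta$. We conclude that $|I|\le CL^3$.
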